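# The Price of Unknown Order and Memory in Contextual Bandits with Rewards Generated by a Stable Linear Dynamical System

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the contexts and rewards of a bandit are outputs of an unknown linear Gaussian dynamical system, the learner knows neither the order $d$ of the system nor its memory $\tau$. This paper determines the resulting cost, up to logarithmic factors, for regret against the Kalman oracle over $n$ rounds. The system is stable and stationary, its matrices are polynomially bounded, the number of actions and the context dimension are fixed, and bounds on the reward size and the residual spectrum are known. For each $B\in[\sqrt n,n]$, one algorithm has regret $\tilde O(B+\Phi)$ simultaneously for all $d$ and all $\tau\le B$, where
$$\Phi=\sqrt{n\min\{d,\tau\}}+\frac nB\min\{d,\sqrt\tau\}.$$
Conversely, every algorithm with regret at most $B$ on scalar short-memory systems has worst-case regret $\tilde\Omega(\Phi)$ in the same range. Hence, for $\tau\le\sqrt n$, adapting to the memory is free, while adapting to the order has a polynomial price. A learner that is optimal on the simplest systems can profit from low order only when $d<\sqrt\tau$.

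## I. Introduction

In a stochastic multi-armed bandit, a learner repeatedly chooses an action and sees only the reward of that action [1]. The right amount of exploration depends on how complex the environment is. If the complexity is unknown, it must be inferred from the same rewards that exploration pays for.

Gornet, Hosseinzadeh, and Sinopoli [2], [3] introduced a contextual bandit whose contexts and rewards come from an unknown Linear Gaussian Dynamical System (LGDS) of unknown order. Their algorithm ARES [3] regresses rewards on the last $s$ contexts and selects the window $s$ from data. Its regret bounds treat a fixed window and grow at least linearly, and the interaction between window selection and exploration is left open [3, Sec. IV]. Related bandit models appear in [4], [5]. For prediction alone, a long window gives polylogarithmic regret [6], but no exploration is needed there.

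A second line of work studies model selection in bandits. For i.i.d. contexts under an eigenvalue condition, Foster, Krishnamurthy, and Luo [7] use a test to adapt to a nested linear model of unknown dimension $s$. Their regret is $\tilde O(n^{2/3}s^{1/3})$ or $\tilde O(n^{3/4}+\sqrt{sn})$. Costless selection is obtained in [8] under structural conditions on the classes. In other settings adaptation has a price [9], [10]. The closest result is due to Marinov and Zimmert [11]: regret $B$ on a small policy class can force regret of order $n\log|\Pi|/B$ on a larger class $\Pi$. Their classes are built for this purpose, and their tight stochastic lower bound covers learners that choose a policy before seeing the context.

This paper gives the full trade-off for stable LGDS bandits, under Assumptions 1–3 and for memory $\tau\le B$ (Theorems 3 and 4). The table shows the case $B=\sqrt n$ and $d\le\tau\le\sqrt n$, up to logarithmic factors.

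| | $d\le\sqrt\tau$ | $\sqrt\tau\le d\le\tau$ |
|---|---|---|
| Optimal regret when $d$ is known | $\sqrt{dn}$ | $\sqrt{dn}$ |
| Optimal regret subject to regret $\sqrt n$ on the simplest systems | $d\sqrt n$ | $\sqrt{\tau n}$ |

For example, when $\tau=n^{1/2}$ and $d=n^{1/4}$, the regret rises from $n^{5/8}$ to $n^{3/4}$. The lower right entry is attained in polynomial time by adapting the window alone. This identifies a regime in which the window-based approach of [3] cannot be improved.

The two terms of $\Phi$ have different causes. The first is the cost of estimating the Kalman predictor. The second is the cost of detecting that a simpler predictor is wrong.

The algorithm combines inverse gap weighting [12], [13], penalized least squares [14], and quadratic tests in the spirit of [7], [15]. The elbow at $d=\sqrt\tau$ is familiar from sparse signal detection [15], [16]. The dynamics add two difficulties. First, reward residuals are correlated with earlier residuals and later contexts, so martingale bounds such as [17] do not apply. Second, the lower bound must cover learners that choose when to explore after inspecting overlapping context windows.

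Section II gives the model, and Section III represents its predictor by finite matrices. Section IV estimates and certifies that predictor. Section V presents the strategy and the matching bounds, and Section VI concludes. Proofs are in the appendices.

**Notation:** We write $[k]=\{1,\dots,k\}$ and $\ell=\log n$, and we take $n$ sufficiently large. Unmarked norms are Euclidean or spectral. The symbols $\lesssim$, $\gtrsim$, and $O(\cdot)$ hide absolute constants, while $\tilde O$ and $\tilde\Omega$ also hide powers of $\ell$ and dependence on $k,m$. The $A_i$ are sufficiently large absolute constants.

## II. Problem Statement

There are $k\ge2$ actions, and the environment is the stationary LGDS
$$z_{t+1}=\Gamma z_t+\xi_t,\qquad \theta_t=C_\theta z_t+\phi_t,\qquad X_t^a=\langle c_a,z_t\rangle+\eta_t^a,\qquad t\in\mathbb Z. \tag{1}$$
The noises $\xi_t\sim\mathscr N(\mu,Q)$, $\phi_t\sim\mathscr N(0,R)$, and $\eta^a_t\sim\mathscr N(0,\sigma_\eta^2)$ are all independent. In round $t\in[n]$ the learner chooses $a_t$, and then observes the context $\theta_t\in\mathbb R^m$ and the reward $X_t=X_t^{a_t}$. It knows $n$, $k$, and $m$.

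Let $\hat z_t=\mathbb E[z_t\mid\theta_{t'},\,t'<t]$ have error covariance $P$. The steady-state Kalman filter is
$$\hat z_{t+1}=F\hat z_t+\mu+\Gamma K\theta_t,\qquad K=PC_\theta^\top(C_\theta PC_\theta^\top+R)^{-1},\qquad F=\Gamma-\Gamma KC_\theta .$$
Set $\hat X_t^a=\langle c_a,\hat z_t\rangle$, and define the residual $\varepsilon_t=(X_t^a-\hat X_t^a)_{a\in[k]}$.

**Assumption 1 (memory $\tau$).** For all $j\ge0$, both $\|\Gamma^j\|$ and $\|F^j\|$ are at most $ne^{-j/\tau}$.

**Assumption 2.** The quantities $\|C_\theta\|$, $\|c_a\|$, $\|\mu\|$, $\|Q\|$, $\|R\|$, $\|R^{-1}\|$, and $\sigma_\eta^{-2}$ are at most $n$.

**Assumption 3.** For all $a$, $\mathbb E(X_t^a)^2\le1$. For every finite deterministic sequence $v_t\in\mathbb R^k$, $\operatorname{Var}\big(\sum_t\langle v_t,\varepsilon_t\rangle\big)\le\sum_t\|v_t\|^2$.

The last condition bounds the spectral density of the residual, whereas [3] bounds its variance. After rescaling the rewards, every fixed stable system with $R\succ0$ and $\sigma_\eta>0$ satisfies all three assumptions for large $n$, provided $e^{-1/\tau}$ exceeds the spectral radii of $\Gamma$ and $F$.

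Regret is measured against the Kalman oracle, the steady-state form of the baseline in [3, Sec. VI]:
$$R_n=\sum_{t=1}^n\mathbb E\Big[\max_a\hat X_t^a-X_t\Big].$$
For positive integers $d,\tau$, let $\mathscr S(d,\tau)$ be the set of systems with state dimension at most $d$ that satisfy Assumptions 1–3. Let $R_n(d,\tau)$ be the supremum of an algorithm's regret over $\mathscr S(d,\tau)$.

**Remark 1.** The expected regret in [3] equals $R_n$ plus a linear term that does not depend on the algorithm. The oracle filters only the contexts, but our lower bounds allow the learner to use its rewards in any way.

## III. Matrix Representation of the Predictor

Fix a maximal window $h$. Until Theorem 3, we assume that the system lies in $\mathscr S(d,\tau)$ and that
$$A_0\tau\ell\le h,\qquad kmh\le n. \tag{2}$$
Let $\Theta_t=(\theta_{t-h}^\top,\dots,\theta_{t-1}^\top,1)^\top$. Let $\mathcal G$ be the space of tuples $g=(g_1,\dots,g_k)$ of linear functions of $\Theta$. Unrolling the filter gives
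$$\hat X_t^a=f_a(\Theta_t)+\langle c_a,F^h\hat z_{t-h}\rangle,\qquad f_a(\Theta_t)=\sum_{j=1}^hc_a^\top F^{j-1}(\Gamma K\theta_{t-j}+\mu), \tag{3}$$
where $f\in\mathcal G$. Write $Y_t=(\theta_t,X_t^1,\dots,X_t^k)$.

**Lemma 1.**

(a) The joint law of $(Y_{t'})_{t'\le t}$ and $(Y_{t'})_{t'>t+h}$ is within total variation $n^{-20}$ of the product of its marginals.

(b) $\mathbb E|\hat X_t^a-f_a(\Theta_t)|^2\le n^{-40}$.

(c) For an interval $I$ of $h$ rounds, $\sum_{t\in I}\Theta_t\Theta_t^\top\preceq O(mh\ell)\,\mathbb E[\Theta\Theta^\top]$ with probability at least $1-n^{-20}$.

The next lemma is a Girsanov-type inequality. It replaces martingale concentration when the weights do not depend on rewards.

**Lemma 2.** Let each $v_t\in\mathbb R^k$, $t\in[N]$, be a function of $(\theta_{t'})_{t'<t}$ and of randomness independent of the system. Then
$$\mathbb E\exp\Big(\sum_t\langle v_t,\varepsilon_t\rangle-\tfrac12\sum_t\|v_t\|^2\Big)\le1 .$$

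A *model family* $\mathscr M$ is a finite list of subspaces $H\subseteq\mathcal G$ with weights $x_H\ge\ell$ such that $\sum_He^{-x_H}\le1$. Each model has an estimation complexity, a testing complexity, and a bias:
$$D_H=\dim H+x_H,\qquad T_H=\sqrt{x_HD_H},\qquad b_H^2=\min_{g\in H}\sum_a\mathbb E\,(f_a(\Theta)-g_a(\Theta))^2 .$$
The *window models* $H_s$, $0\le s\le h$, consist of the affine functions of the last $s$ contexts. They have dimension $k(ms+1)$ and are given weight $3\ell$.

**Lemma 3.** There is a model family $\mathscr M^*$, depending only on $(n,k,m,h)$ and containing the window models, with the following properties.

(a) Some window model has $b_H\le1/n$, $D_H\lesssim km\tau\ell$, and $T_H\lesssim\sqrt{km\tau}\,\ell$.

(b) If $d\le\tau$, some model has $b_H\le1/n$ and $T_H\le D_H\lesssim kmd\ell$.

## IV. Estimating and Certifying Model Error

The learner works in *stages*. A stage is specified by a current predictor $\hat f\in\mathcal G$, a length $N$, and an exploration budget $M\le N$.

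### A. Sampling Method

Put $q=M/N$ and $\hat\Delta_a(\Theta)=\max_{a'}\hat f_{a'}(\Theta)-\hat f_a(\Theta)$. The policy $p(\cdot\mid\Theta)$ gives each action $a$ the mass
$$\frac q{2k}\Big(1+\frac1{q+\hat\Delta_a(\Theta)}\Big) \tag{4}$$
and gives the remaining mass to a maximizer of $\hat f_a(\Theta)$.

A stage has three consecutive segments. Each starts with $2h$ buffer rounds, in which action 1 is played, and continues with $N$ recorded rounds, in which $a_t\sim p(\cdot\mid\Theta_t)$.

To limit the effect of bias, the records are also thinned. For each $b\in\mathscr B=\{2^{-j}:j=0,\dots,\lfloor\log_2n\rfloor\}$, define
$$w_b(a\mid\Theta)=\min\{p(a\mid\Theta),\,q/(2kb)\}.$$
For $w=p$ or $w=w_b$, keep each recorded round independently with probability $w(a_t\mid\Theta_t)/p(a_t\mid\Theta_t)$. Let $\mathscr T_i$ be the set of kept rounds in segment $i$, and define
$$\langle g,g'\rangle_i=\sum_{t\in\mathscr T_i}g_{a_t}(\Theta_t)g'_{a_t}(\Theta_t),\qquad \|g\|_w^2=N\sum_a\mathbb E\big[w(a\mid\Theta)g_a(\Theta)^2\big].$$
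Every such $w$ satisfies $q/(2k)\le w\le p$.

### B. Fitting and Testing

**STEP 1: Fitting.** Use all recorded rounds of segment 1. Let $\tilde f$ minimize
$$\sum_t(X_t-g_{a_t}(\Theta_t))^2+A_2D_H$$
over $H\in\mathscr M$ and $g\in H$.

**STEP 2: Measuring the error of the fit.** For each $H\in\mathscr M$ and $b\in\mathscr B$, use the rounds kept under $w_b$ and set
$$S_i(u)=\sum_{t\in\mathscr T_i}u_{a_t}(\Theta_t)\big(X_t-\tilde f_{a_t}(\Theta_t)\big).$$
Let $\hat g\in H+\mathbb R\tilde f$ solve $\langle\hat g,u\rangle_1=S_2(u)$ for all $u\in H+\mathbb R\tilde f$. The test statistic is $U_{H,b}=S_3(\hat g)$. If the linear system is singular, set $U_{H,b}=\infty$.

**Theorem 1.** Fix $\hat f$. Let $A_1kmh\ell^2\le M\le N\le n$, with $N$ a multiple of $3h$. Suppose that the three segments are driven by independent copies of (1). With probability at least $1-n^{-5}$, the following hold for all $H\in\mathscr M$ and $b\in\mathscr B$:
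$$\|\tilde f-f\|_p^2\lesssim D_H+Nb_H^2, \tag{5}$$
$$\tfrac12\|\tilde f-f\|_{w_b}^2-\frac{Mb_H^2}{kb}-A_3T_H\;\le\;U_{H,b}\;\le\;2\|\tilde f-f\|_p^2+A_3T_H . \tag{6}$$

For a window of length $s$, the squared error of the fit can be of order $s$, yet (6) detects any error above order $\sqrt s$. The buffers and Lemma 1(a) will remove the independence hypothesis.

## V. Bandit Strategy

The strategy keeps its budget while the tests certify the fitted predictor. Otherwise it doubles the budget and restarts.

**Algorithm: Certified Regression Exploration of the System (CERES)**

**Input:** $h$, a model family $\mathscr M$, and an initial budget $M_0$ that is a multiple of $3h$.

- **Step 1:** Set $(\hat f,N,M)\gets(0,M_0,M_0)$.
- **Step 2:** Repeat until round $n$ is reached:
  - (a) Run a stage, and compute $\tilde f$ and all $U_{H,b}$.
  - (b) If $U_{H,b}\le M^2/(kN)+A_3T_H$ for all $H$ and $b$, set $(\hat f,N,M)\gets(\tilde f,2N,M)$.
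  - (c) Otherwise, set $(\hat f,N,M)\gets(0,2M,2M)$.

### A. Regret Upper Bounds

**Theorem 2.** Let Assumptions 1–3 hold, with $A_0\tau\ell\le h$ and $A_1kmh\ell^2\le M_0\le n$. Then CERES has $R_n\lesssim\ell^3\mathcal E$, where
$$\mathcal E=M_0+\min_{H\in\mathscr M}\Big\{\sqrt{knD_H}+\sqrt k\,nb_H\Big\}+\min_{H\in\mathscr M}\Big\{\frac{knT_H}{M_0}+nb_H\Big\}. \tag{7}$$

The two minima are separate, so the learner may estimate with a low-order model while certifying with a window. The use of windows alone gives the next corollary. Let $\beta_s=\max_a(\mathbb E\langle c_a,F^s\hat z_t\rangle^2)^{1/2}$ be the size of the truncation bias in [3].

**Corollary 1.** Let Assumptions 1–3 hold, with $k\le\sqrt n/2$ and $A_0\tau\ell\le h\le\sqrt n/(A_1m\ell^2)$. With the window models and $M_0=3h\lceil k\sqrt n/(3h)\rceil$, CERES uses polynomially many arithmetic operations and has
$$R_n\lesssim\ell^4\min_{0\le s\le h}\Big\{k\sqrt{(ms+1)n}+kn\beta_s\Big\}.$$

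The family $\mathscr M^*$ gives the upper half of the main result.

**Theorem 3.** Fix $k$ and $m$, and let $\sqrt n\le B\le n$. There is an algorithm, depending only on $(n,k,m,B)$, such that for all $d\ge1$ and all $\tau\le B$,
$$R_n(d,\tau)\le C_{k,m}\,\ell^6\Big(B+\sqrt{n\min\{d,\tau\}}+\frac nB\min\{d,\sqrt\tau\}\Big).$$
Here $C_{k,m}$ depends only on $k$ and $m$.

### B. How Tight Is the Upper Bound?

**Theorem 4.** Let $k\ge2$, $m\ge1$, $d\ge1$, and $\tau\le n$.

(a) Every algorithm has $R_n(d,\tau)\gtrsim\ell^{-2}\sqrt{n\min\{d,\tau\}}$.

(b) If $\max\{\sqrt n,\tau\}\le B\le n$, then every algorithm with $R_n(1,1)\le B$ has
$$R_n(d,\tau)\gtrsim\ell^{-4}\,\frac nB\min\{d,\sqrt\tau\}.$$

Both parts remain true if all systems are required to be observable and controllable, as in [3].

The algorithm of Theorem 3 has $R_n(1,1)=\tilde O(B)$, and $R_n(d,\tau)\ge R_n(1,1)$ always holds. Theorems 3 and 4 therefore determine the Pareto frontier up to logarithmic factors when $\tau\le B$. The choices $B=\sqrt{dn}$ and $B=\sqrt n$ give the two rows of the table in Section I.

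In the hard systems, an action that looks inferior hides about $\min\{d,\sqrt\tau\}$ weak resonances at unknown frequencies. The learner can notice them only by choosing that action often, which is costly when they are absent.

## VI. Conclusion

For stable LGDS bandits under Assumptions 1–3 with $\tau\le B$, the cost of estimation is governed by $\min\{d,\tau\}$ and the cost of adaptation by $\min\{d,\sqrt\tau\}$. The results do not cover marginally stable systems or memory longer than $B$. The dependence on $k$, $m$, and $\log n$ is not claimed to be optimal. The family $\mathscr M^*$ is exponentially large, and it remains open whether the whole frontier can be attained in polynomial time.

## Appendix A. Proofs for Section III

### A.1. Proof for Lemma 1

By Assumptions 1 and 2, the mean and covariance of $z_t$ have norm $n^{O(1)}$. Both $P$ and $\operatorname{Cov}(\hat z_t)$ are dominated by $\operatorname{Cov}(z_t)$, so $\|K\|\le n^{O(1)}$. For any matrix $G$ with at most $2n$ rows, it follows that
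$$\mathbb E\|Gz_t\|^2,\ \mathbb E\|G\hat z_t\|^2\le n^{O(1)}\|G\|^2. \tag{A.1}$$
Since $e^{-h/\tau}\le n^{-A_0}$, part (b) follows from (3).

For part (a), let $\bar C$ stack $C_\theta$ and the rows $c_a^\top$. For $t'>t$, write
$$Y_{t'}=Y'_{t'}+\bar C\,\Gamma^{t'-t}(z_t-\mathbb Ez_t).$$
The process $Y'$ is independent of $z_t$ and of all outputs up to time $t$. It contains additive white Gaussian noise with covariance at least $I/n$. Replacing $Y$ by $Y'$ after time $t+h$ therefore changes the joint law in (a) by relative entropy at most
$$\frac n2\sum_{j>h}\mathbb E\|\bar C\,\Gamma^j(z_t-\mathbb Ez_t)\|^2\le n^{-42}.$$
The modified law is a product. Pinsker's inequality and the triangle inequality give (a).

For part (c), center and whiten the context entries of $\Theta_t$ to obtain $\tilde\Theta_t\sim\mathscr N(0,I_{mh})$. The whitening matrix has norm at most $\sqrt n$. An invertible linear map sends $\Theta_t$ to $(\tilde\Theta_t,1)$, so it suffices to show that the matrix with columns $\tilde\Theta_t$, $t\in I$, has squared norm $O(mh\ell)$.

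Let $\nu_t$ be the normalized innovations of $\theta$, which are i.i.d. $\mathscr N(0,I_m)$. By stationarity,
$$\tilde\Theta_t=G\,(\nu_{t-1}^\top,\dots,\nu_{t-2h}^\top)^\top+\mathbb E[\tilde\Theta_t\mid\theta_{t'},\,t'<t-2h]$$
for a fixed matrix $G$ with $GG^\top\preceq I$. The last term involves only powers $\Gamma^j$ with $j\ge h$, so its second moment is at most $n^{-40}$ by (A.1).

For each of the $m$ coordinates, the matrix $(\nu_{t-j})_{j\in[2h],\,t\in I}$ is a submatrix of a $3h\times3h$ circulant with i.i.d. standard Gaussian generators. The real and imaginary parts of its eigenvalues are Gaussian with variance at most $3h$. With probability at least $1-n^{-21}$, all $m$ circulants therefore have squared norm $O(h\ell)$. Stacking them, and applying Markov's inequality to the last term, proves (c). ∎

### A.2. Proof for Lemma 2

Condition on the independent randomness. For deterministic $v$, let $\sigma^2(v)=\operatorname{Var}\sum_t\langle v_t,\varepsilon_t\rangle$. We show that, with this quadratic form evaluated at the random weights,
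$$\mathbb E\exp\Big(\sum_t\langle v_t,\varepsilon_t\rangle-\tfrac12\sigma^2(v)\Big)=1. \tag{A.2}$$
The proof is by induction on $N$. It uses only that $(\theta,\varepsilon)$ is jointly Gaussian and that each $\varepsilon_t$ is centered and uncorrelated with $(\theta_{t'})_{t'<t}$.

For $t<N$, write $\varepsilon_t=G_t\varepsilon_N+\varepsilon_t'$ with $\varepsilon_t'$ uncorrelated with $\varepsilon_N$. The sequence $\varepsilon'$ has the same properties; call its quadratic form $\sigma'^2$. With $\bar v=v_N+\sum_{t<N}G_t^\top v_t$,
$$\sum_{t\le N}\langle v_t,\varepsilon_t\rangle=\sum_{t<N}\langle v_t,\varepsilon'_t\rangle+\langle\bar v,\varepsilon_N\rangle,\qquad \sigma^2(v)=\sigma'^2(v)+\bar v^\top\operatorname{Cov}(\varepsilon_N)\bar v .$$
The vector $\varepsilon_N$ is independent of the pair $((\theta_t)_{t<N},\varepsilon')$, and this pair determines all the weights. Integrating out $\varepsilon_N$ reduces (A.2) to the case $N-1$. Assumption 3 gives $\sigma^2(v)\le\sum_t\|v_t\|^2$, which completes the proof. ∎

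### A.3. Proof for Lemma 3

For (a), take $s=\lceil A_0\tau\ell\rceil$ and apply Lemma 1(b) to the windows $s$ and $h$. The window models contribute at most $1/2$ to $\sum_He^{-x_H}$.

For (b), let $d\le h$. Consider all $g\in\mathcal G$ whose $km$ sequences of lag coefficients obey one common linear recurrence of order $d$. By the Cayley–Hamilton theorem, this set contains $f$ whenever the state dimension is at most $d$. The coefficients of $g$ are polynomials of degree at most $h$ in $v=d+kmd+k$ parameters: the recurrence, the initial values, and the intercepts.

Fix a large absolute integer $A$. Retain those $g$ whose coefficients lie in $[-n^A,n^A]$, and round each coefficient down to a multiple of $n^{-A}$. The rounded vector is determined by the signs of $n^{O(1)}$ polynomials of degree at most $h$.

By [18, Theorem 6.2.1], $r\ge v\ge2$ real polynomials of degree at most $h$ in $v$ variables have at most $(50hr/v)^v$ sign patterns. Hence there are $n^{O(kmd)}$ rounded vectors.

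For each $d\le h$, add the span of each rounded vector to the family, with weight a sufficiently large absolute multiple of $kmd\ell$. These models contribute at most $1/2$ to $\sum_He^{-x_H}$. Both $\mathbb E\|\Theta\|^2$ and the coefficients of $f$ are $n^{O(1)}$, so rounding $f$ gives $b_H\le1/n$ for large $A$. ∎

## Appendix B. Proof for Theorem 1

### B.1. Comparing the norms

We first show that, with probability at least $1-n^{-7}$,
$$\big|\|g\|_i^2-\|g\|_w^2\big|\le\tfrac1{100}\|g\|_w^2\quad\text{for all }g\in\mathcal G,\text{ all }w,\text{ and }i=1,2,3. \tag{B.1}$$

We use the matrix Chernoff bound [19]. Consider a sum of independent positive semidefinite $D\times D$ matrices of norm at most $L$, whose expectation has extreme eigenvalues $\mu_-\le\mu_+$. For $\delta\in(0,1)$, the spectrum of the sum lies in $[(1-\delta)\mu_-,(1+\delta)\mu_+]$ except with probability $2De^{-\delta^2\mu_-/(3L)}$.

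Fix $a$, $w$, and $i$. Let $W=\mathbb E[w(a\mid\Theta)\Theta\Theta^\top]$, so that $W\succeq\frac q{2k}\mathbb E[\Theta\Theta^\top]$. Cut the recorded rounds into intervals $I$ of length $h$, and set
$$\Lambda_I=\frac1h\sum_{t\in I\cap\mathscr T_i,\ a_t=a}W^{-1/2}\Theta_t\Theta_t^\top W^{-1/2}.$$
The mean of $\Lambda_I$ is the identity. By Lemma 1(c), $\|\Lambda_I\|\le L=O(km\ell/q)$ except with probability $n^{-20}$. Gaussian moments give $\mathbb E\|\Lambda_I\|^2\lesssim(kmh/q)^2\le n^2$. Replacing $\Lambda_I$ by zero when its norm exceeds $L$ thus changes its mean by $O(n^{-9})$.

Sort the intervals into three classes by their index modulo 3. By Lemma 1(a), the matrices in one class are within total variation $n^{-19}$ of being independent. Each class has $N/(3h)$ members, and
$$\frac N{3hL}\gtrsim\frac M{kmh\ell}\ge A_1\ell .$$
The Chernoff bound with $\delta=1/200$ and a union bound prove (B.1).

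Let $E$ be the event that (B.1) holds and that $|\hat X_t^a-f_a(\Theta_t)|\le1/n$ for all recorded $t$ and all $a$. Lemma 1(b) gives $\mathbb P(E^c)\le n^{-6}$.

### B.2. Bounding the noise

Define $\zeta_i(g)=\sum_{t\in\mathscr T_i}g_{a_t}(\Theta_t)(X_t-f_{a_t}(\Theta_t))$. Within a stage, actions and thinning depend only on past contexts and independent coins. Lemma 2 therefore applies to any multiple of the weights in $\zeta_i(g)$.

For fixed $g$ with $\|g\|_w=1$ and for $x\ge1$, Markov's inequality then gives
$$\mathbb P\big(E,\ |\zeta_i(g)|>3\sqrt x\big)\le2e^{-x}.$$
Here the difference between $f_a(\Theta_t)$ and $\hat X_t^a$ contributes at most $\sqrt N\|g\|_i/n$.

Let $H'\subseteq\mathcal G$ be a subspace that is independent of segment $i$. Its unit sphere has a $1/2$-net of size $5^{\dim H'}$. Hence, on $E$ and outside an event of probability $2e^{-x}$,
$$|\zeta_i(g)|\lesssim\sqrt{\dim H'+x}\;\|g\|_w\quad\text{for all }g\in H'. \tag{B.2}$$
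We use (B.2) with $x=10x_H$, at most four times for each pair $(H,b)$. Since $\sum_He^{-10x_H}\le n^{-9}$, the total failure probability, including $E^c$, is at most $n^{-5}$.

### B.3. STEP 1

Take $w=p$. Let $H_0$ minimize $D_H+Nb_H^2$, let $g_0\in H_0$ attain $b_{H_0}$, and let $\tilde H$ be the selected model. The definition of $\tilde f$ gives
$$\|\tilde f-f\|_1^2+A_2D_{\tilde H}\le\|g_0-f\|_1^2+A_2D_{H_0}+2\zeta_1(\tilde f-g_0).$$
Applying (B.2) to every $H+\mathbb Rg_0$, and using (B.1), yields
$$2\zeta_1(\tilde f-g_0)\le\tfrac12\|\tilde f-f\|_1^2+\tfrac12\|g_0-f\|_1^2+O(D_{\tilde H}).$$
For large $A_2$, the penalty absorbs the last term. Since $\|g_0-f\|_p^2\le Nb_{H_0}^2$, inequality (5) follows.

### B.4. STEP 2

Take $w=w_b$ and condition on segment 1. Put $g=f-\tilde f$ and $H'=H+\mathbb R\tilde f$. Give $\mathcal G$ the inner product $\langle\cdot,\cdot\rangle_1$, and let $\Pi$ be the orthogonal projection onto $H'$.

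Define self-adjoint operators $L_i$ by $\langle u,u'\rangle_i=\langle u,L_iu'\rangle_1$. By (B.1), $\|L_i-I\|\le1/40$.

Since $S_i(u)=\langle u,g\rangle_i+\zeta_i(u)$, we have $\hat g=\Pi L_2g+\nu$, where $\nu\in H'$ represents $\zeta_2$ on $H'$. Therefore
$$U_{H,b}=\langle\Pi L_2g,\Pi L_3g\rangle_1+\zeta_2(\Pi L_3g)+\zeta_3(\hat g).$$
The first term is within $\|g\|_1^2/16$ of $\|\Pi g\|_1^2$.

By (B.2), $\|\nu\|_1\lesssim\sqrt{D_H}$. The vector $\Pi L_3g$ is independent of segment 2, and $\hat g$ is independent of segment 3. Applying (B.2) to the lines they span bounds the last two terms in absolute value by
$$O\Big(\sqrt{x_H}\,\big(\|g\|_1+\sqrt{D_H}\big)\Big)\le\tfrac1{16}\|g\|_1^2+A_3T_H .$$
Consequently,
$$\big|U_{H,b}-\|\Pi g\|_1^2\big|\le\tfrac18\|g\|_1^2+A_3T_H. \tag{B.3}$$

Let $g_H\in H$ attain $b_H$. Then $g_H-\tilde f\in H'$, and $w_b\le q/(2kb)$, so
$$0\le\|g\|_1^2-\|\Pi g\|_1^2\le\|f-g_H\|_1^2\le\frac{Mb_H^2}{kb}.$$
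Together with (B.1), (B.3), and $w_b\le p$, this proves (6). ∎

## Appendix C. Proofs for Theorems 2 and 3 and Corollary 1

### C.1. Proof for Theorem 2

Gaussian maximal inequalities give $\mathbb E\max_{t\le n,\,a}|X_t^a|\lesssim\sqrt\ell$, and the same bound holds for $\hat X_t^a$ and $f_a(\Theta_t)$. Every algorithm therefore has $R_n\lesssim n\sqrt\ell$, and we may assume $\mathcal E\le n$.

There are $O(\ell)$ restarts and $O(\ell)$ stages between restarts, so there are $O(\ell^2)$ stages.

**Removing the independence hypothesis.** Fix a round $t_0$. Whether a stage starts after round $t_0$, and with which parameters, is determined by the history through $t_0$. The recorded data of each segment depend only on outputs more than $h$ rounds after the preceding segment ends.

Three applications of Lemma 1(a) thus reduce this stage to the setting of Theorem 1, at a cost of $3n^{-20}$ in probability. Summing over $t_0$ shows that (5) and (6) hold in every completed stage with probability at least $1-2n^{-4}$. We work on this event until the last step.

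**The budget stays small.** If a stage fails its test, then (5) and (6) give $M^2/(kN)\lesssim D_H+Nb_H^2$ for every $H$. Since a completed stage has $N\le n$, every budget used satisfies
$$M\lesssim\mathcal E. \tag{C.1}$$

**Accepted predictors are accurate.** This step adapts the induction of [13]. For a randomized policy $\pi(a\mid\Theta)$, define
$$V_g(\pi)=\mathbb E\sum_a\pi(a\mid\Theta)g_a(\Theta),\qquad \operatorname{Reg}_g(\pi)=\max_{\pi'}V_g(\pi')-V_g(\pi).$$
We claim that each stage has a number $\epsilon$ with $N\epsilon\lesssim\sqrt\ell\,\mathcal E$ such that
$$|V_{\hat f}(\pi)-V_f(\pi)|\le\tfrac14\operatorname{Reg}_f(\pi)+\epsilon\quad\text{for all }\pi. \tag{C.2}$$
Inequality (C.2) implies $|\max V_{\hat f}-\max V_f|\le\epsilon$, and hence
$$\tfrac34\operatorname{Reg}_f(\pi)-2\epsilon\le\operatorname{Reg}_{\hat f}(\pi)\le\tfrac54\operatorname{Reg}_f(\pi)+2\epsilon. \tag{C.3}$$

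At the start and after each restart, $\hat f=0$ and $N=M$. By (C.1), the claim then holds with $\epsilon=\mathbb E\max_a|f_a(\Theta)|$.

Now suppose that a stage satisfying (C.2) passes its test. Let $H$ attain the second minimum in (7), so that $b_H\le1$. Let $b$ be the smallest element of $\mathscr B$ with $b\ge b_H$. Then $b\le2b_H+2/n$. The quantity
$$\rho=q+b+kT_H/M$$
satisfies $N\rho\lesssim\mathcal E$. The passed test and (6) give $\|\tilde f-f\|_{w_b}^2\lesssim M\rho/k$.

By (4), $1/w_b(a\mid\Theta)\le\frac{2k}q(q+b+\hat\Delta_a(\Theta))$. The Cauchy–Schwarz inequality therefore gives
$$|V_{\tilde f}(\pi)-V_f(\pi)|^2\le\frac{2k}q\big(q+b+\operatorname{Reg}_{\hat f}(\pi)\big)\frac{\|\tilde f-f\|_{w_b}^2}N\lesssim\big(\rho+\operatorname{Reg}_{\hat f}(\pi)\big)\rho .$$
Taking square roots and using (C.3), we obtain
$$|V_{\tilde f}(\pi)-V_f(\pi)|\le\tfrac18\operatorname{Reg}_{\hat f}(\pi)+O(\rho)\le\tfrac14\operatorname{Reg}_f(\pi)+\tfrac14\epsilon+O(\rho).$$
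The next stage thus satisfies (C.2) with $\epsilon'=\epsilon/4+O(\rho)$. Its length is $2N$, and $2N\epsilon'\le N\epsilon/2+O(\mathcal E)$. This proves the claim.

**The cost of a stage.** By (4), $p$ is a mixture of the uniform policy, with weight $q/2$, and a policy $p'$ with $\operatorname{Reg}_{\hat f}(p')\le q$. By (C.3), $\operatorname{Reg}_f(p)\lesssim q\sqrt\ell+\epsilon$. Every stage, including an unfinished one, therefore satisfies
$$3N\operatorname{Reg}_f(p)\lesssim\sqrt\ell\,\mathcal E. \tag{C.4}$$

**Returning to actual rewards.** The history through round $t-2h-1$ determines whether round $t$ is recorded and, if so, its policy $p_t$. The vector $\Theta_t$ and the rewards $X_t^a$ depend only on $Y_{t-h},\dots,Y_t$. Lemma 1(a), Lemma 1(b), and the Cauchy–Schwarz inequality give
$$\big|\mathbb E\big[\mathbf 1\{t\text{ is recorded}\}(X_t-V_f(p_t))\big]\big|\lesssim n^{-9}.$$
Likewise, $\mathbb E\max_a\hat X_t^a$ is within $n^{-9}$ of $\max V_f$.

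The $O(h\ell^2)$ buffer rounds cost $O(h\ell^{5/2})$ in expectation, and $h\le M_0$. The exceptional event contributes $O(1)$, because $\operatorname{Reg}_f\lesssim\sqrt\ell$ always holds. Summing (C.4) over the $O(\ell^2)$ stages completes the proof. ∎

### C.2. Proofs for Corollary 1 and Theorem 3

The window model $H_s$ has
$$D_{H_s}\lesssim k(ms+1)\ell,\qquad T_{H_s}\lesssim\sqrt{k(ms+1)}\,\ell,\qquad b_{H_s}\le\sqrt k\,(\beta_s+n^{-20}).$$
Substituting these in (7) proves the bound in Corollary 1. Each stage solves $O(h\ell)$ linear systems of dimension at most $k(mh+1)$.

For Theorem 3, set $h=\lceil A_0B\ell\rceil$ and $M_0=3h\lceil A_1km\ell^2\rceil$, so that $B\le M_0\lesssim kmB\ell^3$. If $M_0>n$, the trivial bound $R_n\lesssim n\sqrt\ell$ suffices.

Otherwise, run CERES with $\mathscr M^*$. Theorem 2 applies to every $\tau\le B$. In each minimum of (7), use the better of the models supplied by Lemma 3. ∎

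## Appendix D. Proof for Theorem 4

### D.1. The hard systems

Let $u_t$ be i.i.d. $\mathscr N(1,1)$, and put $v_t=u_t-1$. For an integer $J\le\tau$, let $\omega_j=2\pi j/J$ for $j\in[J]$. Define complex states and real features by
$$y_{t+1}^j=e^{-2/J+\mathrm i\omega_j}y_t^j+J^{-1/2}v_t,\qquad \psi_{t,j}=\operatorname{Re}y_t^j=J^{-1/2}\sum_{i\ge0}e^{-2i/J}\cos(\omega_ji)\,v_{t-1-i}.$$

For $\gamma\in\mathbb R^J$ and $\Delta_0\ge0$, consider the system whose state consists of $u_t$ and those $y_t^j$ with $\gamma_j\ne0$. The first context coordinate is $u_t$ plus noise, and all other coordinates are pure noise. Take $R=I$ and $\sigma_\eta=1/2$. Action 2 has reward
$$-\Delta_0u_t+\langle\gamma,\psi_t\rangle+\text{noise},$$
and every other action has $c_a=0$. The contexts do not depend on $\gamma$.

Applying Parseval's identity to each block of $J$ lags gives the first inequality below. The second follows from $\sum_{i<J}\cos^2(\omega_ji)\ge J/2$.
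$$\mathbb E\langle\gamma,\psi_t\rangle^2\le2\|\gamma\|^2,\qquad \mathbb E\psi_{t,j}^2\ge e^{-4}/2. \tag{D.1}$$
For $|\omega|\le\pi$, we have $|1-e^{-2/J+\mathrm i\omega}|\gtrsim1/J+|\omega|$. The filter from $v$ to $\langle\gamma,\psi\rangle$ therefore has gain at most
$$J^{-1/2}\|\gamma\|_\infty\sup_\omega\sum_j|1-e^{-2/J+\mathrm i(\omega_j-\omega)}|^{-1}\lesssim\sqrt J\,\ell\,\|\gamma\|_\infty. \tag{D.2}$$

### D.2. Removing the learner's adaptivity

**Lemma 4.** Let $N\in[n]$ and $\lambda=A_4(N+J)\ell^4$. With probability at least $1-1/n$,
$$4\sum_{t\in\mathscr T}\psi_t\psi_t^\top\preceq\lambda I\quad\text{for every }\mathscr T\subseteq[n]\text{ with }|\mathscr T|\le N. \tag{D.3}$$

*Proof.* Consider the seminorm $\Psi(\gamma)=\max_{|\mathscr T|\le N}(\sum_{t\in\mathscr T}\langle\gamma,\psi_t\rangle^2)^{1/2}$. Call $\gamma$ *$j$-flat* if it has exactly $j$ nonzero entries, each equal to $\pm j^{-1/2}$.

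For a $j$-flat vector, (D.1) gives $\mathbb E\Psi(\gamma)\lesssim\sqrt{N\ell}$. Also, $\Psi(\gamma)$ is a 1-Lipschitz function of the Gaussian vector $(\langle\gamma,\psi_t\rangle)_{t\le n}$, whose covariance has norm $O(J\ell^2/j)$ by (D.2). Gaussian concentration gives
$$\Psi(\gamma)\lesssim\sqrt{N\ell}+\sqrt{J\ell^3}$$
except with probability $n^{-4j}$. There are at most $(2n)^j$ such vectors, so this bound holds for all flat vectors with probability at least $1-1/n$.

Let a unit vector have sorted magnitudes $\gamma_{(1)}\ge\dots\ge\gamma_{(J)}$, and put $\gamma_{(J+1)}=0$. It is a nonnegative combination of flat vectors with total weight
$$\sum_j(\gamma_{(j)}-\gamma_{(j+1)})\sqrt j=\sum_j\gamma_{(j)}\big(\sqrt j-\sqrt{j-1}\big)\le\Big(\sum_{j\le J}\frac1j\Big)^{1/2}\lesssim\sqrt\ell .$$
The triangle inequality for $\Psi$ completes the proof. ∎

Let $\mathcal W$ consist of the whole sequences $u$ and $\phi$, the noises of all actions other than 2, and the learner's coins. Fix $\Delta_0$, and stop the learner when it requests action 2 for the $(N+1)$st time.

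**Lemma 5.** Condition on any $\mathcal W$ satisfying (D.3). The stopped data can be augmented so that their likelihood ratio under $\gamma$, relative to $\gamma=0$, is
$$\exp\big(\langle\gamma,S\rangle-\lambda\|\gamma\|^2/2\big),$$
where the statistic $S$ has law $\mathscr N(\lambda\gamma,\lambda I)$ under $\gamma$.

*Proof.* Given $\mathcal W$, each choice of action 2 reveals $o_t=\langle\gamma,\psi_t\rangle+\mathscr N(0,1/4)$. Let $W=4\sum\psi_t\psi_t^\top$, summed over these rounds. By (D.3), $W\preceq\lambda I$.

Append the observation $o'=(\lambda I-W)^{1/2}\gamma+\mathscr N(0,I)$. Multiplying the conditional likelihood ratios gives the stated formula with
$$S=4\sum\psi_to_t+(\lambda I-W)^{1/2}o'.$$
Under $\gamma=0$, this ratio has mean one for every parameter in $\mathbb R^J$. Hence $S\sim\mathscr N(0,\lambda I)$ under $\gamma=0$, and exponential tilting gives its law under $\gamma$. ∎

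### D.3. The prior

Let $\alpha>0$ be a small absolute constant. Divide $[J]$ into $r$ groups of equal size. Independently in each group, select one index uniformly and give it the value $\pm\sqrt{\alpha/\lambda}$ with a fair sign. All other entries of $\gamma$ are zero. Thus
$$\Delta:=\|\gamma\|=\sqrt{\alpha r/\lambda}\le\sqrt\alpha .$$
Set $\kappa_1=e^{-4}/4$. We will take $\Delta_0\in\{0,\kappa_1\Delta\}$.

**These systems lie in $\mathscr S(1+2r,\tau)$.** Since $u_t$ is independent of the past, $K$ has a single nonzero entry, equal to $1/2$. Therefore
$$\Gamma=\begin{pmatrix}0&0\\ \mathbf b&\Lambda\end{pmatrix},\qquad F=\begin{pmatrix}0&0\\ \mathbf b/2&\Lambda\end{pmatrix},\qquad\|\mathbf b\|\le1,\quad\|\Lambda\|=e^{-2/J}.$$
The $j$th powers of both matrices have norm at most $2e^2e^{-2j/\tau}$, which gives Assumption 1. All quantities in Assumption 2 are $O(1)$.

The rewards have second moment at most $1/4+4\alpha$. The residual of action 2 is the sum of its reward noise, the term $-\Delta_0v_t$, and the filter in (D.2) applied to white noise of variance $1/2$. The square root of its spectral density is thus at most $1/2+O(\sqrt\alpha)<1$. The other residuals are independent white noises of variance $1/4$. This gives Assumption 3. For $\gamma=0$, the system lies in $\mathscr S(1,1)$.

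**The oracle's reward.** The Kalman prediction for action 2 has law $\mathscr N(-\Delta_0,\sigma_\gamma^2)$, where $\sigma_\gamma^2=\frac12\operatorname{Var}\langle\gamma,\psi_t\rangle\le\Delta^2$. By (D.1) and the fair signs, the prior mean of $\sigma_\gamma^2$ is at least $\kappa_1\Delta^2$. The prior mean of $\sigma_\gamma$ is therefore at least $\kappa_1\Delta$.

By Jensen's inequality, the oracle's average reward per round is at least
$$\kappa_0\Delta,\qquad \kappa_0=\kappa_1\mathbb E(Z-1)_+>0,\quad Z\sim\mathscr N(0,1). \tag{D.4}$$

### D.4. Part (a)

First suppose that $\min\{d,\tau\}\le2$. Use the two scalar systems in which action 2 has reward $\pm u_t/(8\sqrt n)$ plus noise. Their observation laws have relative entropy at most $1/4$. If $N_2$ counts the choices of action 2, their regrets are $\mathbb E_+(n-N_2)/(8\sqrt n)$ and $\mathbb E_-N_2/(8\sqrt n)$. By Pinsker's inequality, one of these is $\gtrsim\sqrt n$.

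Otherwise, take $J=r=\lfloor(\min\{d,\tau\}-1)/2\rfloor$, $N=n$, and $\Delta_0=0$. On the event (D.3), Lemma 5 shows that the posterior mean of $\gamma$, given $\mathcal W$ and the augmented data, is
$$\bar\gamma_j=\sqrt{\alpha/\lambda}\,\tanh\big(\sqrt{\alpha/\lambda}\,S_j\big).$$
Its conditional law does not depend on $\mathcal W$, and $\mathbb E\|\bar\gamma\|^2\le(\alpha+\alpha^2)\Delta^2$.

Every action is a function of $\mathcal W$ and these data. By (D.1) and the Cauchy–Schwarz inequality, the learner's mean reward in each round is at most
$$\big(2\,\mathbb E\|\bar\gamma\|^2\big)^{1/2}+\sqrt{2/n}\,\Delta\le\big(2\sqrt\alpha+\sqrt{2/n}\big)\Delta .$$
The second term accounts for the failure of (D.3). For small $\alpha$, (D.4) shows that the prior-averaged regret is at least $\kappa_0n\Delta/2\gtrsim\sqrt{nr}/\ell^2$. This proves (a).

### D.5. Part (b)

If $d\le2$, the claim follows from (a), because $n/B\le\sqrt n$. Otherwise, set
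$$r=\min\{\lfloor(d-1)/2\rfloor,\lfloor\sqrt\tau\rfloor\},\qquad J=r^2,\qquad N=\lceil A_5B^2\ell^4/r\rceil .$$
Then $r\gtrsim\min\{d,\sqrt\tau\}$.

If $N>\alpha n$, then $nr/(B\ell^4)\lesssim\sqrt{nr}/\ell^2$, and (a) again suffices. We may therefore assume $N\le\alpha n$. Since $r^3\le\tau^{3/2}\le B^2$, we have $N\ge J$, and hence $\lambda\le2A_4N\ell^4$. Take $\Delta_0=\kappa_1\Delta$.

Under $\gamma=0$, the regret equals $\Delta_0\mathbb E_0N_2$, which is at most $B$ by hypothesis. Also, $\Delta N\ge B\sqrt{\alpha A_5/(2A_4)}$. For large $A_5$, Markov's inequality gives
$$\mathbb P_0(N_2>N)\le\alpha .$$

Condition on $\mathcal W$ satisfying (D.3), and let $\gamma,\gamma'$ be independent draws from the prior. By Lemma 5, the second moment of the mixture likelihood ratio under $\gamma=0$ is
$$\mathbb E\,e^{\lambda\langle\gamma,\gamma'\rangle}=\Big(1+\frac{\cosh\alpha-1}r\Big)^r\le1+\alpha^2 .$$
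The stopped data under the prior are thus within total variation $\alpha$ of the stopped data under $\gamma=0$. These data determine the event $\{N_2>N\}$. Under the prior, it follows that $\mathbb P(N_2>N)\le2\alpha+1/n$, and so $\mathbb EN_2\le4\alpha n$.

The variable $u_t$ has mean one and is independent of $a_t$. The learner's total mean reward is therefore at most
$$\mathbb E\sum_t\mathbf 1\{a_t=2\}\langle\gamma,\psi_t\rangle\le\sqrt{\mathbb EN_2\cdot2n\Delta^2}\le\sqrt{8\alpha}\,n\Delta .$$
For small $\alpha$, (D.4) shows that the prior-averaged regret is at least $\kappa_0n\Delta/2\gtrsim nr/(B\ell^4)$. This proves (b).

### D.6. Observability and controllability

The scalar systems above are already observable and controllable. The other systems satisfy Assumptions 1–3 with slack, including in the decay rate. Small perturbations of $(\Gamma,C_\theta,Q)$ therefore remain in $\mathscr S(d,\tau)$, and generic perturbations with $Q\succ0$ are observable and controllable.

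At fixed $n$, the nondegenerate Gaussian law of $(Y_t)_{t\in[n]}$ and the oracle's mean reward depend continuously on these matrices. Hence so does the regret of any fixed algorithm, and both lower bounds persist. ∎
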